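# Region Merging as a Fast Estimator of Piecewise Constant Images, and When It Beats Exact Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In one dimension, total variation (TV) minimization, the TV flow, and the region-merging equation of Pollak, Willsky, and Huang all return the same signal. In two dimensions, region merging has served as an inexact substitute for TV minimization, with no guarantee of accuracy. We analyze it for an $N$-pixel image in white Gaussian noise of variance $\sigma^2$, assuming that distinct gray levels differ by at least $H\ge24\sigma$. For regions of any shape, its expected squared error is $O((\sigma\,\mathrm{TV}+\sigma^2)\log N)$. If the image is constant on $k$ rectangles of side ratio at most three and $H\ge24\sigma\sqrt{\log N}$, the error is $O(\sigma^2k\log^5N)$, which is optimal up to the logarithms. On a horizontal edge of this contrast, exact TV minimization has error at least of order $\sigma^2N^{1/4}$, and the TV flow at least of order $\sigma^2N^{1/2}$, however they are tuned. Thus the inexact method is polynomially more accurate than the problem it was meant to approximate. At bounded contrast, region merging loses this advantage. We also reduce its running time from $O(N^2\log N)$ to $O(N\log^4N)$.**

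***Index Terms*—Estimation, minimax risk, nonlinear diffusion, region merging, segmentation, SIDE, total variation.**

## I. Introduction

Pollak, Willsky, and Huang [1] asked whether nonlinear diffusions solve estimation problems, and how accurately they perform under a noise model. They studied a stabilized inverse diffusion equation (SIDE) [2] in which neighboring regions merge when their intensities meet and never separate again. They proved that in 1-D it exactly solves the TV problems of [3] and [4]. It also coincides there with the TV flow [5]. For images they reported good experiments, but had no accuracy theorem and only a quadratic bound on the running time.

The 1-D equivalence does not extend to images. The exact solution must sometimes split a region [6], [7], and it differs from the TV flow on general graphs [8]. Later statistical work concerns the exact minimizer. Hütter and Rigollet [9] bounded its squared error by a multiple of $\sigma\,\mathrm{TV}\log N$, which is nearly minimax [10]. For images made of a few rectangles, Chatterjee and Goswami [11] found an error of order $N^{1/4}$, up to logarithms, for the constrained estimator. Zhang [12] recently proved that the penalized estimator has error $\sigma^2k^{3/4}N^{1/4}$, up to logarithms, on $k$ rectangles of bounded aspect ratio, and that no deterministic tuning improves this. The parametric order $\sigma^2k\log N$ is attained at every contrast by optimal decision trees [13], which search over rectangular partitions.

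Much less is known about greedy merging, because its output is a discontinuous function of the data and its mistakes are permanent. Nock and Nielsen [14] analyze a different merging rule under an assumption on the order of the merges. We know of no previous risk bound for the 2-D SIDE.

This paper gives such bounds for images with separated gray levels. There are two new ingredients. The first is an energy inequality that limits the total damage done by wrong merges (Proposition 2). The second is that a SIDE never reverses the order of two adjacent pixels, so its contours inherit roughness from the noise (Lemma 2). This roughness removes the boundary layer that limits exact TV minimization. The remaining tools, namely counting connected sets, Haar expansions, and the usual basic inequality for penalized least squares, are classical.

Section II summarizes the comparison of the three methods. Section III gives definitions, and Section IV proves the basic properties of the SIDE. Section V contains the risk bounds and the algorithm. Section VI lists what remains open.

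## II. Comparison of the Three Methods

Consider an image whose upper half has intensity $H$ and whose lower half has intensity $0$. Table I gives the total squared error of each method, in units of $\sigma^2$, with suitable tuning. The upper bounds for TV minimization are from [12]. The other entries are proved in Section V. In the last column, constants may depend on $H/\sigma$.

TABLE I. Squared Error on a Horizontal Edge

| Method | $H\ge24\sigma\sqrt{\log N}$ | $H/\sigma\ge24$ fixed |
|---|---|---|
| SIDE | at most $C\log^5N$ | $N^{1/2}$, up to a logarithm |
| TV minimization | $N^{1/4}$, up to logarithms | $N^{1/4}$, up to logarithms |
| TV flow | at least $cN^{1/2}$ | not treated |

The differences arise in the row of pixels just below the edge. This row receives one unit of flux per pixel from above. A straight contour beneath it can pass on at most the same amount, so nothing pulls the row back to the background. TV minimization therefore smooths its noise only along the row. The TV flow also accumulates a lasting offset there. In the SIDE, a long straight contour is incompatible with the signs of the noise differences. Any surviving contour is longer than the edge, and it drains the row.

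## III. Background, Notation, and Definitions

### A. Notation

Images are real functions on an $n\times n$ grid, with $N=n^2$ and $n\ge2$. Horizontally or vertically adjacent pixels, written $i\sim j$, are joined by an *edge*. For a set $S$ of pixels, $v(S)=\sum_{i\in S}v_i$, and $\mathrm{Per}(S)$ counts the edges between $S$ and its complement in the grid. We put

$$\mathrm{TV}(v)=\sum_{\text{edges }\{i,j\}}|v_i-v_j|,$$

and $\|v\|$ is the Euclidean norm. A subscript $T$ restricts either quantity to a rectangle $T$. A *tile* is a rectangle whose side ratio is at most three. The letters $C,c$ denote positive universal constants, and $\Phi$ is the standard normal distribution function.

### B. Three Estimators

Given data $y$, *TV minimization* returns the minimizer $\theta(t)$ of

$$\mathcal E_t(v)=\tfrac12\|y-v\|^2+t\,\mathrm{TV}(v).$$

The *TV flow* $\varphi(t)$ is the gradient flow of $\mathrm{TV}$ started at $y$. They satisfy

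$$\theta_i(t)=y_i+t\sum_{j\sim i}z_{ij},\qquad \dot\varphi_i(t)=\sum_{j\sim i}z_{ij}(t). \tag{1}$$

In each equation, the fluxes obey $z_{ij}=-z_{ji}\in[-1,1]$. Moreover, $z_{ij}=1$ if the solution is strictly larger at $j$ than at $i$.

A *region* is a maximal connected set of pixels of equal intensity. The *SIDE* $u(t)$ starts at $y$ and moves the intensity $\mu_R$ of each region by

$$\dot\mu_R=\frac1{|R|}\sum_{i\in R}\ \sum_{j\sim i,\ j\notin R}\operatorname{sgn}(u_j-\mu_R). \tag{2}$$

When neighboring regions reach the same intensity, they merge permanently. This is the 2-D equation of [1], [2], with neighbors weighted by their common boundary length. Its solution is continuous and piecewise linear in $t$.

### C. Image Model

We observe $y=x+w$. Unless stated otherwise, the $w_i$ are independent $N(0,\sigma^2)$ variables. We call $x$ *$H$-separated* if its values belong to a set $\gamma_1<\dots<\gamma_q$ whose gaps $g_j=\gamma_{j+1}-\gamma_j$ are all at least $H$. The number of edges across which $x$ jumps is denoted by $\ell$. The SIDE uses none of these quantities.

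## IV. Basic Properties of the 2-D SIDE

Let $\kappa_i=\sum_{j\sim i}\operatorname{sgn}(y_j-y_i)$.

*Proposition 1:* At every time $t$, the following hold.

(a) Every region $R$ has velocity $\kappa(R)/|R|$, and

$$|R|\,\mu_R(t)=y(R)+t\,\kappa(R). \tag{3}$$

(b) $|u_i(t)-y_i|\le4t$, and $(u_i(t)-u_j(t))(y_i-y_j)\ge0$ whenever $i\sim j$.

(c) $u(t)$ minimizes $\mathcal E_t$ among the images that are constant on the current regions.

*Proof:* If adjacent pixels are in different regions, their intensities have never met. Their difference therefore still has its initial sign. Edges inside $R$ cancel in $\kappa(R)$, so (2) gives the stated velocity, which is at most $4$ in absolute value. Both sides of (3) are additive under merging, and (3) follows by induction. This proves (a) and (b). Finally, (3) says that the derivative of the convex function $\mathcal E_t$ with respect to each $\mu_R$ vanishes. ∎

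Part (c) would let us compare $u(t)$ with $x$ if no region crossed a jump of $x$. At bounded contrast, however, a positive fraction of the jump edges have the wrong initial sign. The next result shows that the cost of these mistakes is governed by the noise attached to the jumps.

Let $a_j=(\gamma_j+\gamma_{j+1})/2$ and $\Lambda_j=\{i:x_i>a_j\}$. Let $I_j$ consist of the endpoints of the edges between $\Lambda_j$ and its complement. Define

$$\eta_j=\max_Z\sum_{i\in Z}\Big(|w_i|-\tfrac14|x_i-a_j|\Big),\qquad \Xi=\sum_jg_j\eta_j, \tag{4}$$

where $Z$ ranges over the sets, including the empty set, all of whose connected components meet $I_j$.

*Proposition 2:* Let $x$ be $H$-separated, let $w$ be any random vector with a density, and let $0<\tau\le H/16$. Almost surely, for all $t\ge\tau$,

$$\mathcal E_t(u(t))\le\mathcal E_t(x)+10\,(t/\tau)\,\Xi.$$

*Proof, Part 1—Reduction to one level:* Fix $j$ and drop it from the notation. Put $\omega_i=|x_i-a|\ge H/2$.

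By (3), two disjoint regions can have intensity $a$ at the same time only if $y$ satisfies one of finitely many nontrivial linear equations. The same is true of a region that starts at $a$ or rests there. We discard these null events. Regions then cross the level $a$ one at a time, with nonzero velocity, and never while merging.

Let $G(s)=\{i:u_i(s)>a\}$, modified at the crossing times to be right-continuous. The set of *misplaced* pixels is $M(s)=G(s)\triangle\Lambda$. For any set $Z$, define

$$D(Z)=\sum_{i\in Z\setminus\Lambda}(a-y_i)+\sum_{i\in Z\cap\Lambda}(y_i-a),$$

$$F_s(Z)=s\,[\mathrm{Per}(\Lambda\triangle Z)-\mathrm{Per}(\Lambda)]+D(Z).$$

The contribution of pixel $i$ to $D$ is $\omega_i\pm w_i$. Also, $F_s$ is additive over disjoint sets with no edge between them.

The image $\tilde x=\gamma_1+\sum_jg_j\mathbf 1_{G_j(t)}$ is constant on the regions of $u(t)$. The sets $G_j(t)$ are nested, and

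$$\tfrac12(y_i-\gamma_{j+1})^2-\tfrac12(y_i-\gamma_j)^2=g_j(a_j-y_i).$$

Hence $\mathcal E_t(\tilde x)-\mathcal E_t(x)$ is the sum over the levels of $g\,F_t(M(t))$. By Proposition 1(c), it suffices to prove

$$F_t(M(t))\le10\eta t/\tau. \tag{5}$$

*Part 2—Localization:* We need two facts.

(i) *A crossing at time $s$ does not change $F_s(M)$.* Suppose that region $A$ is at level $a$. Adding it to $G$ changes the perimeter by $-\kappa(A)$, while $\sum_A(a-y_i)=s\kappa(A)$ by (3). The changes cancel. Removal is the reverse operation.

(ii) *If a component $K$ of $M(s)$ avoids $I$, then $F_s(K)\le0$.* Such a set and all its neighbors lie on the same side of $\Lambda$. If they lie outside $\Lambda$, then $K$ is a component of $G(s)$, so $\kappa(K)=-\mathrm{Per}(K)$. Equation (3) gives $F_s(K)=\sum_K(a-u_i(s))\le0$. The other case is symmetric. By continuity, the same holds for components of $M(s-)$.

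Let $Y(s)=\bigcup_{r\le s}M(r)$, and let $X(s)$ be the union of the components of $Y(s)$ that meet $I$. Put

$$f(s)=F_s(M(s)\cap X(s)).$$

Additivity and (ii) give $F_s(M(s))\le f(s)$.

We claim that $f$ has no upward jumps. Suppose that $A$ crosses at time $s$. Each pixel of $A$ is misplaced just before or just after the crossing, so $A$ lies in one component of $Y(s)$. If this component avoids $I$, then $f$ does not jump. Otherwise, (i) and additivity give

$$f(s)=F_s(M(s-)\cap X(s)).$$

The set on the right consists of $M(s-)\cap X(s-)$ and some components of $M(s-)$ that avoid $I$. By (ii), $f(s)\le f(s-)$.

Between crossings the sets are fixed, and therefore

$$\frac{d}{ds}\frac{f(s)}s=-\frac{D(M(s)\cap X(s))}{s^2}. \tag{6}$$

*Part 3—A lower bound for $D$:* Fix $s$, write $X=X(s)$ and $M=M(s)$, and let $W=\sum_X|w_i|$. By (4),

$$W\le\tfrac14\omega(X)+\eta. \tag{7}$$

We must account for pixels that were misplaced earlier and have since returned. A pixel of $X\setminus(M\cup\Lambda)$ belongs to a region $A\subset X$ that crossed $a$ downward at some time up to $s$. Its velocity was negative, so (3) gives $y(A)\ge a|A|$. Consequently,

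$$\omega(A\setminus\Lambda)\le\omega(A\cap\Lambda)+\sum_A|w_i|.$$

Since regions never split, all of $A$ now lies outside $G(s)$. Thus $A\cap\Lambda\subset M$.

Regions from different times are nested or disjoint. Summing over the maximal such sets $A$ yields

$$\omega(X\setminus(M\cup\Lambda))\le\omega(M\cap X\cap\Lambda)+W.$$

The symmetric argument for upward crossings gives

$$\omega((X\cap\Lambda)\setminus M)\le\omega((M\cap X)\setminus\Lambda)+W.$$

Together they imply $\omega(X)\le2\omega(M\cap X)+2W$. Using (7), we obtain

$$D(M\cap X)\ge\omega(M\cap X)-W\ge\tfrac12\omega(X)-2W\ge-2\eta. \tag{8}$$

*Part 4—Integration:* Take $s=\tau$. By Proposition 1(b), every pixel of $X(\tau)$ satisfies $|w_i|\ge\omega_i-4\tau\ge\omega_i/2$. Then (7) gives $\omega(X)\le4\eta$ and $W\le2\eta$. Hence

$$f(\tau)\le4\tau|X|+\omega(X)+W\le8\eta.$$

By (6), (8), and the absence of upward jumps, $f(t)/t\le8\eta/\tau+2\eta/\tau$. This proves (5). ∎

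*Proposition 3:* For Gaussian noise and $H\ge24\sigma$,

$$\mathbb E\,\Xi\le60\,\sigma^2\ell\,e^{-H^2/(256\sigma^2)}.$$

*Proof:* Let $\beta=H/(8\sigma^2)$, and fix a level. Since $\omega_i\ge H/2$,

$$\mathbb E\,e^{\beta(|w_i|-\omega_i/4)}\le2e^{\beta^2\sigma^2/2-\beta\omega_i/4}\le2e^{-\beta\omega_i/8}\le\tfrac1{32}.$$

At most $16^{m-1}$ connected sets of size $m$ contain a given pixel, because each is traced by a walk of length $2(m-1)$. Assign each component in (4) to one of its pixels in $I_j$. Using $z_+\le e^{\beta z}/\beta$ and summing over connected sets, we get

$$\mathbb E\,\eta_j\le\frac4\beta\sum_{p\in I_j}e^{-\beta|x_p-a_j|/8}.$$

For $z\in[\gamma_j,\gamma_{j+1}]$, we have $|x_p-a_j|\ge(H+|z-x_p|)/4$. Therefore

$$\sum_jg_je^{-\beta|x_p-a_j|/8}\le e^{-\beta H/32}\int_{\mathbb R}e^{-\beta|z|/32}\,dz=\frac{64}\beta e^{-\beta H/32}.$$

At most $2\ell$ pixels belong to any of the sets $I_j$, and $512/\beta^2\le60\sigma^2$. ∎

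## V. Estimation in 2-D

### A. Accuracy of the SIDE

*Theorem 1:* There are universal constants $C_1,C$ such that the following hold for every $H$-separated image $x$ with $H\ge24\sigma$.

(a) For $t\ge C_1\sigma\log N$,

$$\mathbb E\|u(t)-x\|^2\le C\big(t\,\mathrm{TV}(x)+\sigma^2\log N\big).$$

(b) If the grid can be partitioned into $k$ tiles on each of which $x$ is constant, then for $t\ge C_1\sigma\log^2N$,

$$\mathbb E\|u(t)-x\|^2\le C\Big(kt^2\log N+\sigma t\,\ell\,e^{-H^2/(256\sigma^2)}\Big).$$

In particular, if $H\ge24\sigma\sqrt{\log N}$ in (b), stopping at $t=C_1\sigma\log^2N$ gives an expected squared error of at most $C\sigma^2k\log^5N$.

*Proof:* Write $u=u(t)$ and $v=u-x$. Proposition 2 with $\tau=\sigma$ gives

$$\tfrac12\|v\|^2\le\langle w,v\rangle+t\,[\mathrm{TV}(x)-\mathrm{TV}(u)]+10t\,\Xi/\sigma. \tag{9}$$

For (a), apply Lemma 1 of the Appendix with the whole grid as the only tile. Since $\mathrm{TV}(v)\le\mathrm{TV}(u)+\mathrm{TV}(x)$, on the event of that lemma we have

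$$\|v\|^2\le C\big(t\,\mathrm{TV}(x)+\sigma^2\log N+t\,\Xi/\sigma\big).$$

Outside this event, (9) gives the same bound with $\|w\|^2$ in place of $\sigma^2\log N$. By Cauchy–Schwarz, the integral of $\|w\|^2$ over an event of probability at most $2N^{-2}$ is at most $3\sigma^2$. Now use Proposition 3 and $\sigma\ell\le\mathrm{TV}(x)$.

For (b), we treat each tile with the worst possible boundary flux, as in [12]. Let $B_T(v)$ be the sum, over the four sides of $T$, of the values $|v_i|$ on that side. On an edge inside a tile, $u$ and $v$ have the same difference. On an edge between tiles, $|x_i-x_j|-|u_i-u_j|\le|v_i|+|v_j|$. Thus

$$\mathrm{TV}(x)-\mathrm{TV}(u)\le\sum_T\,[B_T(v)-\mathrm{TV}_T(v)].$$

Proposition 1(b) shows that $(v_i-v_j)(w_i-w_j)\ge0$ on every edge inside a tile. Lemma 2 therefore applies to $v$. On the events of Lemmas 1 and 2, (9) becomes

$$\tfrac12\|v\|^2\le\sum_T\Big[\Big(C\sigma\log N-\frac{ct}{\log N}\Big)\mathrm{TV}_T(v)+Ct\sqrt{\log N}\,\|v\|_T\Big]+\frac{10t\,\Xi}\sigma.$$

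The coefficient of $\mathrm{TV}_T(v)$ is nonpositive if $C_1$ is large enough. Since $\sum_T\|v\|_T\le\sqrt k\,\|v\|$, we get

$$\|v\|^2\le Ckt^2\log N+40t\,\Xi/\sigma.$$

On the remaining event, of probability at most $2N^{-2}$, use $\|v\|^2\le2\|w\|^2+32t^2N$. Proposition 3 proves (b). The last assertion follows from $\ell\le2N$. ∎

No estimator can improve on the order $\sigma^2k$. To see this, fix the tiles and let the intensity of the $j$th tile range over $[2jH,(2j+1)H]$. These images are $H$-separated. They pose $k$ independent normal mean problems, each with minimax risk at least $c\sigma^2$.

The exponential term is also necessary for the SIDE, apart from logarithms and the constant in its exponent.

*Proposition 4:* For any image $x$, with jump sizes $h_e$ on its edges,

$$\mathbb E\inf_t\|u(t)-x\|^2\ge\frac18\sum_eh_e^2\,\Phi\Big(-\frac{h_e}{\sqrt2\,\sigma}\Big).$$

*Proof:* The noise reverses the jump on $e$ with the displayed probability. Proposition 1(b) then forces a squared error of at least $h_e^2/2$ on its two endpoints at all times. Each pixel lies on at most four edges. ∎

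### B. Separation From TV Minimization and the TV Flow

*Theorem 2:* Let $n$ be even, and let $x$ equal $H$ on the upper half of the grid and $0$ on the lower half, where $H\ge24\sigma\sqrt{\log N}$. At $t=C_1\sigma\log^2N$,

$$\mathbb E\|u(t)-x\|^2\le C\sigma^2\log^5N.$$

On the other hand, with probability tending to one as $n\to\infty$,

$$\inf_{t\ge0}\|\theta(t)-x\|^2\ge c\sigma^2N^{1/4},\qquad \inf_{t\ge0}\|\varphi(t)-x\|^2\ge c\sigma^2N^{1/2}.$$

The bound for $\theta$ needs only $H\ge2\sigma$.

The exponent for $\theta$ is due to [11], [12]. We include a short proof for this image that also covers data-dependent tuning.

*Proof, Part 1—The SIDE:* Apply Theorem 1(b) with $k=2$.

*Part 2—TV minimization:* Call a column *failed* if $\theta$ does not strictly decrease across the jump in that column. A failed column contributes at least $H^2/2$ to the error. We may therefore assume that at most $n/4$ columns fail.

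Suppose that $t\ge\sigma n^{1/4}$. With probability tending to one, the noise in the lower half sums to at most $\sigma n^{5/4}/4$ in absolute value. By (1), the sum of $\theta$ over this half is then at least $tn/4$. Cauchy–Schwarz gives an error of at least $t^2/8\ge\sigma^2\sqrt n/8$.

Now suppose that $t<\sigma n^{1/4}$. In the row just below the jump, take $\lfloor n/m\rfloor$ disjoint segments of length $m=\lceil\sqrt n\rceil$. If no column of a segment $S$ fails, the flux from above is $m$. The flux from below is at least $-m$, and the flux through the ends is at least $-2$. Hence

$$\sum_{i\in S}\theta_i\ge w(S)-2t.$$

With probability tending to one, at least $c\sqrt n$ segments satisfy $w(S)\ge3\sigma\sqrt m$. The columns of each such segment contribute at least $\sigma^2$ to the error, whether or not one of them fails. The events used here do not depend on $t$.

*Part 3—The TV flow:* The flow does not increase the maximum distance between two solutions. Indeed, monotonicity of the fluxes in (1) makes $\sum_i(\varphi_i-\tilde\varphi_i-b)_+$ nonincreasing for every constant $b$.

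The solution started at $x$ equals $\min(2t/n,H/2)$ on the lower half and $H$ minus this value on the upper half. This is verified by taking vertical fluxes that decrease linearly away from the jump. Put $b=2\sigma\sqrt{\log N}$, so that $H\ge12b$. With probability tending to one, $\max_i|w_i|\le b$.

If $t\ge nb$, every pixel of the lower half has error at least $b$. If $t\le\sigma/8$, then $|\varphi_i-x_i|\ge|w_i|-\sigma/2$, so the total error is at least $c\sigma^2N$ with probability tending to one.

It remains to treat $\sigma/8<t<nb$. Up to time $t$, the lower half stays below $3b$ and the upper half stays above $9b$. Let $P(s)$ be the sum of $\varphi(s)$ over the row just below the jump. Writing $i'$ for the pixel beneath $i$, we have

$$\dot P(s)=\sum_{i\text{ in the row}}(1+z_{ii'}(s)).$$

Every term is nonnegative. With probability tending to one, $P(0)\ge-\sigma n/40$ and at least $n/5$ pixels of the row satisfy $w_{i'}-w_i\ge\sigma$. Since speeds are at most $4$, these pixels have $z_{ii'}(s)=1$ for $s<\sigma/8$. Thus $P(t)\ge\sigma n/40$, and the error is at least $P(t)^2/n\ge\sigma^2n/1600$. ∎

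### C. Two-Level Images of Low Contrast

If a two-level image has low but known contrast, one can start the SIDE from blocks instead of pixels.

*Corollary 1:* Let $x$ have values in $\{0,H\}$, where $0<H\le24\sigma$, and suppose that $b=\lceil24\sigma/H\rceil$ divides $n$. Start the SIDE from the averages of $y$ over $b\times b$ blocks. Then the bound of Theorem 1(a) holds.

*Proof:* The evolution is a SIDE on the grid of blocks, with time $t'=t/b$ and noise level $\sigma'=\sigma/b\in[H/48,H/24]$. Write the block averages of $x$ as $x'+r$, where $x'$ is their rounding to $\{0,H\}$. Inequality (10) of the Appendix, applied to single blocks and to adjacent pairs, gives

$$\|r\|_1+\mathrm{TV}(x')\le C\,\mathrm{TV}(x)/b.$$

Apply Proposition 2 to $x'$, regarding $r$ as part of the noise. This increases $\Xi$ by at most $H\|r\|_1$. It also adds $\langle r,v\rangle\le H\|r\|_1+\|v\|^2/4$ to the right side of (9). The proof of Theorem 1(a) now bounds the risk for $x'$ on the block grid by

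$$C\big(t'\,\mathrm{TV}(x)/b+\sigma'^2\log N\big).$$

Multiply by $b^2$. Finally, the squared distance from $x$ to $x'$ on the original grid is $Hb^2\|r\|_1\le C\sigma\,\mathrm{TV}(x)$. ∎

At $t=C_1\sigma\log N$, this is within a factor $C\log N$ of the minimax risk over such images with $\mathrm{TV}(x)\le V$, for $192\sigma\le V\le H^2N/\sigma$. Indeed, $\min(\lfloor V/(192\sigma)\rfloor,N/b^2)$ blocks can be set independently to $0$ or $H$, and each contributes Bayes risk at least $c\sigma^2$.

### D. Computational Complexity

The $O(N^2\log N)$ bound in [1] allows for revisiting all neighbors of a region after every merge. This can be avoided by orienting the adjacency graph, an idea also used in hierarchical clustering [15].

*Theorem 3:* For any data $y$, all merges of the 2-D SIDE, and its output at a prescribed time, can be computed with $O(N\log^4N)$ arithmetic operations and $O(N)$ memory.

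*Proof:* We use two known data structures, both of linear size. Under edge insertions and deletions, a graph of arboricity at most three can be kept oriented with bounded out-degree, using $O(\log N)$ amortized time and edge reversals per update [16]. The upper or lower envelope of at most $N$ lines can be kept in a search tree in $O(\log^2N)$ time per insertion or deletion [17].

By (3), the trajectory of a region is a line determined by $|R|$, $y(R)$, and $\kappa(R)$. These numbers add under merging. The adjacency graph of the regions is planar, so its arboricity is at most three, and we orient it as above.

Each region stores the lower envelope of its in-neighbors that lie above it and the upper envelope of those that lie below it. Binary search finds its next meeting with an in-neighbor in $O(\log N)$ time. A neighbor of equal current intensity counts as an immediate meeting. A heap of these times gives the next merge.

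To merge $A$ and $B$ with $|B|\le|A|$, first delete all edges of $B$. Then insert at $A$ those edges of the contracted graph that are missing. Every intermediate graph is planar. Update the line of $A$ in the envelopes of its boundedly many out-neighbors. Finally, recompute the meeting time of each region whose line or envelopes changed.

The degree of $B$ is at most $4|B|$, and a pixel belongs to the smaller region in at most $\log_2N$ merges. Hence there are $O(N\log N)$ edge updates and $O(N\log^2N)$ reversals. Each costs $O(\log^2N)$. The output is recovered from the list of merges and (3). ∎

## VI. Conclusions and Future Research Directions

For images with separated gray levels, the 2-D SIDE of [1] has the same TV risk bound as exact minimization and runs in nearly linear time. At high contrast it attains the parametric rate on tiles, up to logarithms. On a horizontal edge, neither exact minimization nor the TV flow does so. Forbidding splits can therefore improve the estimate by a power of $N$.

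Three questions remain open.

- Our upper bounds do not cover smoothly varying images, or low contrast without block initialization. We do not know whether the SIDE is nearly minimax over all images of bounded variation.
- Theorem 1 and Proposition 4 place the onset of the nearly parametric rate for a horizontal edge at a contrast of order $\sigma\sqrt{\log N}$. The sharp constant is unknown, and we have not optimized the logarithmic factors.
- Our stopping times use $\sigma$. The adaptive stopping rule proposed in [1] has yet to be analyzed.

## Appendix

The first lemma is a version for tiles of the noise bound in [9].

*Lemma 1:* Fix a partition of the grid into tiles. With probability at least $1-N^{-2}$, every tile $T$ and every $v$ satisfy

$$\sum_{i\in T}w_iv_i\le C\sigma\log N\;\mathrm{TV}_T(v)+C\sigma\sqrt{\log N}\,\|v\|_T.$$

*Proof:* Averaging first along rows and then along columns shows that, on any tile $R$,

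$$\sum_{i\in R}|v_i-\bar v_R|\le C|R|^{1/2}\,\mathrm{TV}_R(v), \tag{10}$$

where $\bar v_R$ is the mean on $R$.

Bisect the longer side of $T$ as evenly as possible, and repeat down to single pixels. All resulting rectangles are tiles, and there are $O(\log N)$ generations. For each divided rectangle $R$, let $h_R$ be a function supported on $R$, constant on its two children, with mean zero and norm one. These functions and the normalized constant form an orthonormal basis on $T$.

Since $|h_R|\le C|R|^{-1/2}$, (10) gives $|\langle h_R,v\rangle|\le C\,\mathrm{TV}_R(v)$. By duality,

$$\langle h_R,v\rangle=\sum_{e\subset R}\psi_{R,e}\nabla_ev\qquad\text{with }|\psi_{R,e}|\le C,$$

where $\nabla_ev$ is the difference across $e$. Consequently,

$$\sum_Tw_iv_i=\frac{w(T)v(T)}{|T|}+\sum_{e\subset T}\zeta_e\nabla_ev,\qquad \zeta_e=\sum_R\langle w,h_R\rangle\psi_{R,e}.$$

The coefficients $\langle w,h_R\rangle$ are independent, and an edge lies in at most one rectangle of each generation. Thus $\zeta_e$ is a centered Gaussian variable of variance at most $C\sigma^2\log N$. A union bound gives $|\zeta_e|\le C\sigma\log N$ for all edges and $|w(T)|\le C\sigma\sqrt{|T|\log N}$ for all tiles, with the stated probability. ∎

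For arbitrary images, the coefficient of $\mathrm{TV}_T$ in the next inequality cannot be appreciably smaller than one, as the indicator of a boundary row shows. The gain comes from the sign constraint.

*Lemma 2:* With probability at least $1-N^{-2}$, the following holds for every tile $T$. If $(v_i-v_j)(w_i-w_j)\ge0$ on all edges inside $T$, then

$$B_T(v)\le\Big(1-\frac c{\log N}\Big)\mathrm{TV}_T(v)+C\sqrt{\log N}\,\|v\|_T.$$

*Proof:* Let $m=\lceil3\log_2N\rceil+2$. A *run* consists of $m$ parallel edges placed side by side. Their endpoints are distinct, so the differences of $w$ across them all have the same sign with probability $2^{1-m}$. There are at most $2N$ runs. With probability at least $1-N^{-2}$, every run therefore contains both signs. Assume this event.

Consider a rectangle in $T$ with between $m$ and $2m-1$ columns. Let $O_r$ be the variation of $v$ along its row $r$. The vertical differences of $v$ between rows $r$ and $r+1$ include a nonnegative value and a nonpositive value. Any two of them differ by at most $O_r+O_{r+1}$, so each is at most $O_r+O_{r+1}$ in absolute value. The vertical variation of this rectangle is thus at most $4m-2$ times its horizontal variation.

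Any rectangle $U\subset T$ of width at least $m$ can be divided into such strips. Its vertical variation is therefore at most $(1-\frac1{4m})\mathrm{TV}_U(v)$.

Suppose also that $U$ has height $h$ and width at most $16h$. In each column, the absolute value at the top is at most the mean absolute value plus the variation of the column. Summing over columns and applying Cauchy–Schwarz gives

$$\sum_{\text{top row of }U}|v_i|\le\Big(1-\frac1{4m}\Big)\mathrm{TV}_U(v)+4\|v\|_U. \tag{11}$$

The same argument applies after rotation or reflection.

We now cover the sides of $T$. On a side of length $L$, give position $p$ the index $d(p)=\min(p,L+1-p)$. Define $j_0,j_1$ by

$$m\le2^{j_0}<2m,\qquad 2^{j_1+2}\le L<2^{j_1+3}.$$

If $j_1<j_0$, the side has fewer than $8m$ pixels, and we leave it uncovered. Otherwise, for each $j_0\le j<j_1$, take the two intervals on which $2^j\le d(p)<2^{j+1}$. For $j=j_1$, take the central interval on which $d(p)\ge2^{j_1}$. Extend each interval into $T$ to depth $2^{j-1}$. All these rectangles satisfy the hypotheses of (11).

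The rectangles are pairwise disjoint. Those on adjacent sides cannot meet, since the depth at position $p$ is at most $d(p)/2$. Those on opposite sides cannot meet, since the depth is at most $L/8$ and $T$ has side ratio at most three.

There are $O(\log N)$ rectangles, and at most $8m$ pixels on each side are uncovered. Sum (11), and apply Cauchy–Schwarz to the terms $\|v\|_U$ and to the uncovered pixels. ∎
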